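# A Short Proof of the Optimality of the Threshold Quantizer for Distributed Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kar, Chen and Varshney showed that, for a class of symmetric unimodal noise densities, no antisymmetric one-bit quantizer has a smaller Cramér-Rao bound (CRB) than the threshold quantizer anywhere in the parameter range. We derive their theorem from a single estimate. Their hypothesis says that the average of two oppositely shifted copies of the noise density has one peak. The height of that peak bounds the slope of the output probability of every antisymmetric quantizer, and it equals the slope for the threshold quantizer. One integration completes the proof. The argument needs neither the truncation lemma nor the admissibility assumption of the original proof.

**Index Terms.** Distributed estimation, one-bit quantization, Fisher information, unimodal mixtures.

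## I. Introduction

In distributed estimation, sensors send short summaries of their measurements to a fusion center, which uses them to recover an unknown parameter. We consider the location model

$$X_n=\theta+W_n,\qquad 1\le n\le N,$$

where $\theta\in[-1,1]$ and the $W_n$ are independent, with a known even density $f$ and distribution function $F$.

### A. Identical one-bit quantizers

All sensors use the same rule, described by a measurable function $\gamma:\mathbb R\to[0,1]$. A sensor that observes $x$ sends the bit $1$ with probability $\gamma(x)$, and the bit arrives without error. The fusion center therefore receives a $1$ with probability

$$g(\theta)=\int_{-\infty}^{\infty}\gamma(x)f(x-\theta)\,\mathrm dx. \tag{1}$$

The *Threshold Quantizer* $\gamma_T$ equals $1$ for $x>0$ and $0$ for $x<0$. Its value at the origin is immaterial, and we take it to be $1/2$. For this rule, $g=F$.

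### B. Performance metric

The Fisher information in one received bit is

$$I(\theta,\gamma)=\frac{g'(\theta)^2}{g(\theta)\,(1-g(\theta))}=\frac{g'(\theta)^2}{\frac14-\left(g(\theta)-\frac12\right)^2}. \tag{2}$$

The per-sensor CRB is $1/I(\theta,\gamma)$, read as $+\infty$ when the information vanishes. A minimax design minimizes the supremum of the CRB over the parameter range.

### C. Previous work

Chen and Varshney [2] solved the noiseless minimax problem. The theorem treated here is due to Kar, Chen and Varshney [1, Theorem 1], and theirs is the only earlier proof known to us. It has two stages. A lemma first shows that an antisymmetric quantizer may be replaced by one that agrees with $\gamma_T$ outside $[-1,1]$. This truncated quantizer is then compared with $\gamma_T$. Each stage uses one estimate for $g$ and another for $g'$. All four estimates are one-sided, and they are turned into bounds on (2) by assuming that the quantizer is *admissible*, meaning that $g$ is increasing.

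Later work addresses related questions. Vempaty *et al.* [3] study a Bayesian criterion. Farias, Moisan and Brossier [4] show that symmetric unimodal noise can favor an asymmetric threshold. For a class of log-concave densities, Kipnis and Duchi [5] bound the information in one bit by $4f(0)^2$. This bound equals $I(0,\gamma_T)$, so it does not give a comparison with $\gamma_T$ at other values of $\theta$.

In this paper, we replace the two stages and four estimates of [1] by one two-sided bound, $|g'|\le f$. We obtain it by averaging over $\theta$ and $-\theta$, which replaces the noise density by a mixture with a single peak. From [1] we keep the comparison of the numerator and denominator of (2), and the observation that unimodality settles the sign of $f'(x-\theta)+f'(x+\theta)$ for $|x|>1$. We also use the standard device of bounding the slope of a smoothed bounded function by the total variation of the smoothing kernel; see [6, Appendix A] for the Gaussian case.

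## II. Main Results

We use the terminology of [1].

**Definition 1.** We call $\gamma$ *antisymmetric* when $\gamma(x)+\gamma(-x)=1$ for every $x$.

For such a quantizer, the substitution $x\mapsto-x$ in (1) gives

$$g(\theta)+g(-\theta)=1. \tag{3}$$

**Definition 2.** We say that $\gamma_1$ is *dominant* over $\gamma_2$ when its CRB is no larger at any point of the range, that is, when $I(\theta,\gamma_1)\ge I(\theta,\gamma_2)$ for all $\theta\in(-1,1)$.

**Definition 3.** An even density $f$ is *unimodal* when $f'(w)<0$ for all $w>0$.

A unimodal density is positive and tends to $0$ at infinity. As in [1], hypothesis (5) below includes the existence of $f'(0)$, so $f$ is differentiable everywhere. We may then differentiate (1) under the integral sign, as is also done in [1]:

$$g'(\theta)=-\int_{-\infty}^{\infty}\gamma(x)f'(x-\theta)\,\mathrm dx. \tag{4}$$

This step needs no further assumption. Since $f$ is bounded and monotone on each half-line, $f'$ is integrable, and an everywhere differentiable function with integrable derivative is an indefinite integral of that derivative [7, Theorem 7.21]. By Fubini's theorem, $g$ is therefore an indefinite integral of the right side of (4). That side is continuous, being the convolution of a bounded function with an integrable one.

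**Theorem 1** *(Dominance of the Threshold Quantizer [1]).* Let $f$ be an even unimodal density satisfying

$$f'(w-z)+f'(w+z)\le0\qquad\text{for all } w,z\in[0,1]. \tag{5}$$

Then every antisymmetric quantizer $\gamma$, admissible or not, satisfies

$$I(\theta,\gamma)\le I(\theta,\gamma_T)\qquad\text{for all }\theta\in[-1,1]. \tag{6}$$

In particular, $\gamma_T$ is dominant over every antisymmetric quantizer, and is minimax in that class.

Appendix A contains the proof. Its idea is to read (5) as a statement about the mixture

$$p(x)\triangleq\tfrac12\left[f(x-\theta)+f(x+\theta)\right], \tag{7}$$

which is the density of an observation when the sign of $\theta$ is chosen by a fair coin. Condition (5) says that $p$ rises to the height $p(0)=f(\theta)$ and then falls. This gives the *slope bound*

$$|g'(\theta)|\le f(\theta)\qquad\text{for all }\theta\in[-1,1], \tag{8}$$

which controls the numerator of (2) directly and the denominator after integration.

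The same estimate identifies the case of equality and the exact role of (5). The following proposition, proved in Appendix B, is not needed for Theorem 1.

**Proposition 1** *(Sharpness).* Let $f$ be an even, unimodal and differentiable density.

1. Suppose that (5) holds. If an antisymmetric $\gamma$ gives equality in (6) at even one point, then $\gamma=\gamma_T$ almost everywhere or $\gamma=1-\gamma_T$ almost everywhere.
2. The slope bound (8) holds for all antisymmetric quantizers if and only if (5) holds.

## III. Illustrative Examples

*Gaussian noise:* For variance $\sigma^2$, the mixture (7) is proportional to $e^{-x^2/(2\sigma^2)}\cosh(\theta x/\sigma^2)$. Since $\tanh u\le u$ for $u\ge0$, we have, for $x,\theta\ge0$,

$$\sigma^2\,\frac{p'(x)}{p(x)}=\theta\tanh\frac{\theta x}{\sigma^2}-x\le\left(\frac{\theta^2}{\sigma^2}-1\right)x.$$

Thus (5) holds for $\sigma\ge1$, which recovers [1, Example 1.1]. This is an instance of the classical fact that an equal mixture of two normal densities of variance $\sigma^2$ has one mode when the means are at most $2\sigma$ apart [8].

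*A quantizer that is not admissible:* In Gaussian noise, the antisymmetric rule $\gamma(x)=\frac12(1+\sin\pi x)$ gives

$$g(\theta)=\tfrac12\left(1+e^{-\pi^2\sigma^2/2}\sin\pi\theta\right).$$

Neither $g$ nor $1-g$ is increasing on $(-1,1)$, so this rule lies outside the class treated in the proof of [1]. For $\sigma\ge1$, Appendix A covers it like any other antisymmetric rule.

## IV. Conclusion

The theorem of Kar, Chen and Varshney follows from the fact that a density with one peak has total variation equal to twice its height. The proof compares an arbitrary antisymmetric quantizer directly with the Threshold Quantizer, with no intermediate quantizer and no monotonicity assumption on $g$. Like the original theorem, it makes no claim about quantizers that are not antisymmetric. By Proposition 1, an extension to densities violating (5) would need an argument other than the slope bound.

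## Appendix A: Proof of Theorem 1

Fix $\theta\in[-1,1]$ and let $p$ be the even density (7). For $x\ge0$ we have $p'(x)\le0$: when $x\le1$ this is (5) with $w=x$ and $z=|\theta|$, and when $x>1$ both $x-\theta$ and $x+\theta$ are positive. So $p$ rises from $0$ to $p(0)=f(\theta)$ and falls back to $0$, whence $\int p'=0$ and $\int|p'|=2f(\theta)$.

By (3), $g'$ is even. Averaging (4) over $\pm\theta$ and using $|\gamma-\frac12|\le\frac12$, we obtain

$$|g'(\theta)|=\left|\int\gamma\,p'\right|=\left|\int\left(\gamma-\tfrac12\right)p'\right|\le\frac12\int|p'|=f(\theta). \tag{9}$$

Since $g(0)=F(0)=\frac12$, integrating this bound between $0$ and $\theta$ gives

$$\left|g(\theta)-\tfrac12\right|\le\left|F(\theta)-\tfrac12\right|. \tag{10}$$

Substituting (9) and (10) into (2) yields

$$I(\theta,\gamma)\le\frac{f(\theta)^2}{\frac14-\left(F(\theta)-\frac12\right)^2}=I(\theta,\gamma_T).\qquad\blacksquare$$

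## Appendix B: Proof of Proposition 1

*Part 1.* Suppose that equality holds in (6) at $\theta_0$. Since $f(\theta_0)>0$, both (9) and (10) are equalities there. If $\theta_0\ne0$, equality in (10) and continuity force $|g'|=f$ on the closed interval between $0$ and $\theta_0$. In every case, therefore, (9) is an equality at $\theta=0$, where $p=f$.

It follows that $(2\gamma-1)f'=-|f'|$ almost everywhere, or $(2\gamma-1)f'=|f'|$ almost everywhere. Since $f'(x)$ has the sign of $-x$, these alternatives give $\gamma=\gamma_T$ and $\gamma=1-\gamma_T$, respectively.

*Part 2.* Appendix A shows that (5) implies (8). For the converse, fix $z\in[0,1]$, form $p$ with $\theta=z$, and put $\gamma=\frac12(1-\operatorname{sgn}p')$. This quantizer is antisymmetric because $p'$ is odd. Averaging (4) over $\pm z$ gives

$$g'(z)=\int_0^\infty|p'(x)|\,\mathrm dx=f(z)+2\int_0^\infty\max\{p'(x),0\}\,\mathrm dx.$$

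If (8) holds, the last integral vanishes, so $p$ is nonincreasing on $[0,\infty)$. Hence $p'(w)\le0$ for all $w\in[0,1]$, which is (5). $\blacksquare$
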